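# Minimax Estimation of Individual Graphs in Separable Gaussian Conditional Functional Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional functional graphical model gives every subject its own graph. We ask when that graph can be learned without smoothness across subjects and without a model for the temporal dependence. We assume that the $p$ curves of a subject are centered Gaussian with a separable covariance, and are observed through $T\le\infty$ coordinates. The spatial and temporal factors are unknown and nonsingular, with no bound on their condition numbers.

From one subject whose graph has degree at most a known $\Delta$, each partial correlation can be estimated at the rate $\tau^{-1/2}+\Delta\log p/\tau$, where $\tau=\min(T,p)$. This rate, capped at one, is minimax for $2\le\Delta\le p^{1/2-\nu}$ and fixed $\nu>0$. Without a degree bound, no test for an edge from one subject beats a coin toss in the worst case. A second subject removes this obstruction. If $T\ge2p$ and $n\ge2$ subjects have temporal covariances within a known constant factor of one another, the minimax rate is $\min(T,np)^{-1/2}$, for arbitrary and unrelated graphs. The one-subject estimator requires exhaustive search.

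**Keywords:** Brain connectivity; Conditional graph; Effective rank; Matrix normal distribution; Minimax rate; Separable covariance

## 1. Introduction

A functional graphical model describes conditional dependence among random curves. Its leading application is functional magnetic resonance imaging, where each brain region contributes one curve per person. Brain networks differ between people, and Lee et al. (2023) therefore let the graph depend on a subject-level covariate. Their aim was to estimate individual graphs without the stationary time series model of Qiu et al. (2016). Their estimator pays for this freedom by smoothing across subjects.

This raises a basic question: how much does one scan reveal about its own graph when the temporal dependence is unknown? Observing the curves more finely need not help. The sample correlation of two independent random walks, for instance, does not tend to zero (Yule 1926).

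We answer the question for centered Gaussian curves with separable covariance, a class that contains the simulation model of Lee et al. (2023). The nodes themselves supply the replication. For a sparse graph, one subject observed at $T$ coordinates attains the rate associated with $\min(T,p)$ independent observations, whatever the nonsingular temporal covariance. For an unrestricted graph, one subject is useless in the worst case. Two subjects with comparable temporal covariances and $T\ge2p$ suffice, even if their graphs are dense and unrelated.

Two bodies of work are relevant. The first concerns functional and covariate-dependent graphs. Li and Solea (2018), Qiao, Guo, and James (2019), and Waghmare, Masak, and Panaretos (2023) estimate one graph from many identically distributed subjects. Lee et al. (2023) and Mapelli et al. (2026) link the subjects through a regression on covariates. These methods allow nonseparable covariances, which we do not, but they draw their accuracy from a large number of related subjects.

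The second concerns matrix-variate data. Zhou (2014) estimates graphs from one matrix when both precision factors are sparse and well conditioned. Efron (2009) and Hoff (2016) show how unrestricted dependence in one direction obstructs inference in the other. The closest work is Franks et al. (2021), who need no condition numbers. From $n$ identically distributed matrices they estimate the spatial factor with relative spectral error $\{p/(n\min(T,np))\}^{1/2}$, up to logarithms, and they show that the cap $np$ is necessary. That error does not vanish for bounded $n$. For independent observations, Ren et al. (2015) found the entrywise minimax rate for well-conditioned sparse precision matrices, and Misra, Vuffray, and Lokhov (2020) recovered sparse graphs without condition numbers. Our one-subject theorem attains the rate of Ren et al. with neither independence nor a condition number bound.

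Our method starts from the two-node regression of Ren et al. (2015), and runs it in a temporal inner product learned from the other curves. The difficulty is circular: whitening time requires whitening the nodes, and conversely. We break the circle in two ways. For one subject, we compare sparse candidates in pairs, in the spirit of estimation by testing (Baraud, Birgé, and Sart 2017), using a bounded resolvent statistic. For two subjects, null spaces of the first turn the second into many nearly independent replicates. We then balance these by the subspace version of Tyler's iteration (Tyler 1987; Auderset, Mazza, and Ruh 2008). Our analysis of that iteration borrows the potential function of operator scaling (Gurvits 2004) and the expansion viewpoint of Franks and Moitra (2020).

The results describe what is statistically possible. The estimator for two or more subjects uses linear algebra and a fixed-point iteration, whereas the one-subject estimator uses exhaustive search. The constants are large, and we make no claim about numerical performance.

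Section 2 defines the model and Section 3 introduces the operators. Section 4 constructs the estimators, and Section 5 gives the upper and lower bounds. All proofs are in the Appendix.

## 2. Model

Let $X=(X_1,\dots,X_p)^\top$ be a vector of random functions, with $p\ge5$, and let $Y$ be a covariate. Write $X_{-(i,j)}$ for $X$ without its components $i$ and $j$.

**Definition 1** (Lee et al. 2023). The conditional graph $E^y$ is defined by
$$(i,j)\notin E^y\iff X_i\perp\!\!\!\perp X_j\mid [X_{-(i,j)},\,Y=y].$$

**Assumption 1.** Given $Y=y$, $X$ is centered Gaussian, and the cross-covariance operator of $X_i$ and $X_j$ is $\Sigma^y_{ij}K^y$. Here $\Sigma^y$ is a positive definite $p\times p$ matrix and $K^y$ is a covariance operator. Every curve is observed through the same $T$ linear functionals, whose covariance matrix is nonsingular.

The functionals may be values at time points or basis coefficients, and $K^y$ also denotes their $T\times T$ covariance matrix. The case $T=\infty$ is complete observation. The functionals are then the coefficients in an orthonormal basis, and $K^y$ is injective and of trace class.

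We observe $n$ independent subjects and condition on their covariates. Subject $k$ has a $p\times T$ data matrix $X^{(k)}$, factors $\Sigma^{(k)}$ and $K^{(k)}$, and graph $E^{(k)}$. We drop the superscript when one subject is fixed. Put
$$\tau_n=\min(T,np).$$
The next condition is used only when subjects are combined.

**Assumption 2.** For a known $M\ge1$, $K^{(k)}\preceq MK^{(l)}$ for all $k,l$.

This says nothing about the $\Sigma^{(k)}$, and it allows any common temporal covariance.

Some structure across time is unavoidable. In the general model, $X_i$ and $X_j$ may be independent of the other curves and linked through one pair of canonical variables. A subject then provides a single bivariate observation about that edge, however large $p$ and $T$ are.

## 3. Linear Operators

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $K(v)=v^\top Kv$. In the time domain, $\mathbb R^a$ denotes the vectors supported on the first $a$ coordinates. Positive constants $c,C$ may change from line to line. They are universal, except for dependence on $M$ and on the smoothness parameters where these are assumed.

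### 3.1. Conditional Partial Correlation Operator

Let $\Theta=\Sigma^{-1}$ and $\rho_{ij}=-\Theta_{ij}/(\Theta_{ii}\Theta_{jj})^{1/2}$.

**Proposition 1.** Under Assumption 1,
$$X_a=b_a^\top X_{-(i,j)}+\varepsilon_a,\qquad a\in\{i,j\}.$$
The pair $(\varepsilon_i,\varepsilon_j)$ is independent of $X_{-(i,j)}$ and has covariance $S\otimes K$, where the $2\times2$ matrix $S$ has correlation $\rho_{ij}$. Hence $(i,j)\in E$ if and only if $\rho_{ij}\ne0$.

If $E$ has degree at most $\Delta$, then $b_i$ and $b_j$ have at most $2\Delta$ nonzero entries. Moreover, the spatial precision matrix of $X_{-(i,j)}$ has at most $3\Delta$ nonzero off-diagonal entries per row.

The conditional partial correlation operator of Lee et al. (2023) is thus $\rho^y_{ij}I$. Their conditional correlation operators are also multiples of the identity. When $K^y$ has infinite rank and the graph is nonempty, some of these are not Hilbert–Schmidt, so their consistency theory does not cover this model.

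### 3.2. Temporal Weight Operator

**Definition 2.** Fix a subject and a pair $(i,j)$. A *temporal weight* is a nonzero positive semidefinite $T\times T$ matrix $D$, with finitely many nonzero entries, computed without that subject's rows $X_i$ and $X_j$. Its *effective rank* is
$$r(D)=\operatorname{tr}(DK)/\lambda_{\max}(DK).$$

For rows $x,x'$, let $\langle x,x'\rangle_D=xDx'^\top$. Let $\cos_D(x,x')$ be the associated cosine, taken as zero if a norm vanishes. The next result shows that $r(D)$ acts as a sample size.

**Proposition 2.** Suppose Assumption 1 holds, let $D$ be a temporal weight with $r=r(D)$, and let $t\ge1$. The following statements hold conditionally on all data except $X_i$ and $X_j$.

(a) Suppose $X_{-(i,j)}D=0$, and let $\hat\rho_{ij}=\cos_D(X_i,X_j)$. Then $\arcsin\hat\rho_{ij}$ is unbiased for $\arcsin\rho_{ij}$. With probability at least $1-e^{-t}$, its error is at most $C\sqrt{t/r}$.

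(b) Suppose $E$ has degree at most $\Delta$, where $\Delta\ge1$. For $a\in\{i,j\}$, let $\hat\varepsilon_a$ be the residual from minimizing $\|X_a-b^\top X_{-(i,j)}\|_D$ over $b$ with at most $2\Delta$ nonzero entries. Let $\hat\rho_{ij}=\cos_D(\hat\varepsilon_i,\hat\varepsilon_j)$. With probability at least $1-e^{-t}$,
$$|\hat\rho_{ij}-\rho_{ij}|\le C\big(\sqrt{t/r}+\Delta\log p/r\big).$$

The unbiasedness in (a) is classical for equal weights (Daniels and Kendall 1958).

All our weights are built from a finite-dimensional subspace $H$ of the time domain and a quadratic form $\hat K$ that is positive definite on $H$. If the columns of $A_H$ are a basis of $H$, set
$$D(H,\hat K)=A_H(A_H^\top\hat KA_H)^{-1}A_H^\top.$$
This does not depend on the basis. Choosing a $K$-orthonormal basis and applying the min–max principle gives the following criterion. If $\hat K\ge aK$ on $H$, and $\hat K\le bK$ on a subspace of $H$ of dimension $s$, then
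$$r\{D(H,\hat K)\}\ge sa/b.\tag{1}$$
So $\hat K$ need not be consistent, and it may be far too large on a fixed fraction of $H$.

## 4. Estimation

Fix a target subject and a pair $(i,j)$. Put $q=p-2$ and $X_0=X_{-(i,j)}$.

### 4.1. Weights From One Subject

Let $m=\min(T,\lfloor q/2\rfloor)$. Let $W$ consist of the first $m$ columns of $X_0$, and let $V$ be their span. Let $\mathcal S$ be the set of positive definite $q\times q$ matrices with at most $3\Delta$ nonzero off-diagonal entries per row. For $\Psi,\Psi'\in\mathcal S$, define
$$\Pi_\Psi=W(W^\top\Psi W)^{-1}W^\top\Psi,\qquad F(\Psi,\Psi')=\operatorname{tr}\Big[(\Psi+\Psi')^{-1}\Psi\Big(\Pi_\Psi-\frac mqI\Big)\Big].$$
These depend on the data only through $V$. For a small universal constant $\eta$, choose $\hat\Psi\in\mathcal S$, as a function of $V$, such that
$$F(\hat\Psi,\Psi')\le\eta m\quad\text{for all }\Psi'\in\mathcal S.\tag{2}$$
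If there is no such matrix, take $\hat\Psi=I$. Condition (2) is semialgebraic, so the choice can be made measurably. With $h=\lceil1200\eta m\rceil$, set
$$D=D(\mathbb R^h,\;X_0^\top\hat\Psi X_0).\tag{3}$$

**Proposition 3.** There is a universal $C_0$ such that, if Assumption 1 holds, $E$ has degree at most $\Delta$, $\Delta\ge1$, and $m\ge C_0\Delta\log p$, then the weight (3) satisfies $r(D)\ge c\tau_1$ with probability at least $1-Ce^{-c\tau_1}$.

Using only $h$ of the $m$ columns in (3) matters. Given $V$, their span is still random, and it avoids the directions in which $\hat\Psi$ has overfitted.

### 4.2. Weights From Two or More Subjects

We first describe *balancing*. The input is a list of $d\times u$ matrices $\Gamma_1,\dots,\Gamma_J$. Starting from $g=I$, compute
$$\bar P=\frac d{Ju}\sum_{l=1}^JP(g\Gamma_l),$$
where $P(\cdot)$ is the orthogonal projector onto the column space. If $\bar P\succeq I/2$, return $g$. Otherwise replace $g$ by $\bar P^{-1/2}g$ and repeat.

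Assume $T\ge2p$. Let $L$ be a large multiple of 8 and let $Q\ge L$ be a large integer, both depending only on $M$. Let $w$ be the largest even integer not exceeding $\min\{T/p,\,n/(2L+2)\}$. We call the other subjects that are used *helpers*.

*Case $w<L$: one helper.* Put $J=L^2$, $u=\lfloor q/Q^{J+1}\rfloor$ and $d=Lu$. Let $H(s,a)$ be the subspace of $\mathbb R^{s+a}$ annihilated by the first $s$ rows of $X_0$. Define
$$H_l=H(Q^lu,u)\quad(1\le l\le J),\qquad H_0=H(q,d/8).$$
Let $\tilde X$ consist of the first $d$ rows of the helper. Balance the matrices $\Gamma_l=\tilde XA_{H_l}$, $1\le l\le J$, to obtain $g$, and set
$$D=D(H_0,\;\tilde X^\top g^\top g\tilde X).\tag{4}$$

*Case $w\ge L$: many helpers.* Keep the first $d=wp$ time coordinates. Balance the transposed data matrices of $Lw$ helpers to obtain $g$. Let $H\subset\mathbb R^d$ be the common null space of $X_0$ and of $w/2$ further helpers, and set
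$$D=D\big(H,\;(g^\top g)^{-1}\big).\tag{5}$$
This uses at most $n/2$ helpers.

**Proposition 4.** Suppose Assumptions 1 and 2 hold, $n\ge2$, $T\ge2p$, and $u\ge1$ in the first case. Then $D$ is almost surely well defined and $X_0D=0$. Moreover, $r(D)\ge c\tau_n$ outside an event of probability at most $Ce^{-c\tau_n}$. For (5), this event depends only on the helpers, and is the same for all targets and pairs.

### 4.3. Algorithm

1. For each pair, compute (3) if the subject is used alone, and (4) or (5) otherwise.
2. Compute $\hat\rho_{ij}$ as in Proposition 2(b) for the weight (3), and as in Proposition 2(a) for (4) or (5). Set $\hat\rho_{ij}=0$ in the degenerate cases $m<C_0\Delta\log p$ for (3) and $u=0$ for (4).
3. Given a minimum edge strength $\kappa$, return $\hat E=\{(i,j):|\hat\rho_{ij}|>\kappa/2\}$.

## 5. Minimax Theory

All bounds hold in finite samples, and cover both partially and completely observed curves.

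### 5.1. One Subject

**Theorem 1.** Suppose Assumption 1 holds and the subject's graph has degree at most a known $\Delta\ge1$. For all $i\ne j$ and $t\ge1$, the one-subject estimator satisfies
$$P\Big\{|\hat\rho_{ij}-\rho_{ij}|>C\Big(\sqrt{\frac t{\tau_1}}+\frac{\Delta\log p}{\tau_1}\Big)\Big\}\le e^{-t},\qquad\tau_1=\min(T,p).$$
If every edge has $|\rho_{ij}|\ge\kappa\ge C(\sqrt{\log p/\tau_1}+\Delta\log p/\tau_1)$, then $P(\hat E=E)\ge1-1/p$.

The constant does not depend on $\Sigma$ or $K$. For $T\le p$, this is the rate that Ren et al. (2015) obtained from $T$ independent observations. For completely observed curves and fixed $\Delta$, recovery becomes easier as the graph grows. The theorem applies to each subject separately, so $y\mapsto(\Sigma^y,K^y)$ may be arbitrarily rough.

The degree bound cannot be dropped, even for very strong edges.

**Theorem 2.** Let $n=1$, $T\le\infty$ and $0<\kappa<1$. Every test $\psi$ satisfies
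$$\sup_{\rho_{ij}=0}\mathbb E\psi+\sup_{|\rho_{ij}|=\kappa}\mathbb E(1-\psi)\ge1,$$
where the suprema range over all $(\Sigma,K)$ allowed by Assumption 1.

### 5.2. Two or More Subjects

**Theorem 3.** Suppose Assumptions 1 and 2 hold, $n\ge2$ and $T\ge2p$. For every subject, all $i\ne j$ and all $t\ge1$,
$$P\Big\{|\arcsin\hat\rho_{ij}-\arcsin\rho_{ij}|>C\sqrt{t/\tau_n}\Big\}\le e^{-t}.$$
The same bound holds for $|\hat\rho_{ij}-\rho_{ij}|$. If every edge of that subject has $|\rho_{ij}|\ge\kappa\ge C\sqrt{\log p/\tau_n}$, then $P(\hat E=E)\ge1-1/p$.

With $n=2$, nothing is assumed about either spatial covariance beyond positive definiteness. By Theorem 2, neither subject alone supports a useful test. Together they determine each partial correlation of both subjects to order $p^{-1/2}$.

Smoothness is needed only to pass between covariate values, and only the edge weights need to be smooth.

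**Assumption 3.** The covariates are $Y^{(k)}=k/n$. For a known $\beta>0$ and $b=\lceil\beta\rceil$, each function $y\mapsto\arcsin\rho^y_{ij}$ on $[0,1]$ has a derivative of order $b-1$ that is Hölder with exponent $\beta-b+1$ and a fixed constant $L_0>0$.

**Theorem 4.** Suppose Assumptions 1–3 hold, $n\ge2$ and $T\ge2p$. Put
$$\delta_n=\Big(\frac{\log p}{n\tau_n}\Big)^{\beta/(2\beta+1)}+n^{-\beta}.$$
For each $y\in[0,1]$, there are estimators with $\max_{i\ne j}|\hat\rho^y_{ij}-\rho^y_{ij}|\le C\delta_n$ with probability at least $1-C/p$. On this event, thresholding at $C\delta_n$ recovers $E^y$ if all its edges have $|\rho_{ij}^y|>2C\delta_n$.

For completely observed curves, $n\tau_n=n^2p$. The rate is then faster than $n^{-1/2}$ whenever $\beta>1/2$.

### 5.3. Lower Bounds

**Theorem 5.** Let $n\ge1$ and $T\le\infty$. Consider the models of Assumption 1 in which all subjects share one unknown $K$ and all spatial covariances have eigenvalues in $[1/4,4]$.

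(a) For $2\le\Delta\le p-1$, every estimator of $\rho^{(1)}_{12}$ has error at least
$$c\min\Big\{1,\;\tau_n^{-1/2}+\frac{\Delta\log(1+p/\Delta^2)}{\tau_n}\Big\}$$
with probability at least $c$, for some model of degree at most $\Delta$.

(b) No procedure recovers $E^{(1)}$ with probability above $1/2$ in all models where it consists of one edge of strength $c\min\{1,\sqrt{\log p/\tau_n}\}$.

(c) Under Assumption 3 and $T\ge2p$, no procedure recovers the graph at $y=0$ with probability above $1/2$ in all models where it consists of one edge of strength at least $c\delta_n$.

The estimation rate in Theorem 1, capped at one, is therefore minimax for every $T$ when $2\le\Delta\le p^{1/2-\nu}$, with constants depending on $\nu>0$. Its recovery threshold is optimal when $\Delta\le\sqrt{\tau_1/\log p}$. The rates in Theorem 3 are optimal throughout its range, and the rate in Theorem 4 cannot be improved uniformly in $y$. We have not determined the optimal dependence on $\Delta$ for one subject outside these ranges.

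## Appendix: Proofs

### A.1. Standard Facts

We use Bernstein's inequality for Gaussian quadratic forms and standard net bounds (Vershynin 2018), together with the following facts.

**(F1)** Let $G$ be a Gaussian $a\times b$ matrix whose vectorization has covariance $\mathcal C$.

- If $G$ is centered and $\mathcal C\preceq\Lambda I$, then $\|G\|^2\le C\Lambda(a+b)$ with probability at least $1-e^{-(a+b)}$.
- If $\mathcal C\succeq I/\Lambda$ and $a\ge4b$, then $G^\top G\succeq(ca/\Lambda)I$ with probability at least $1-e^{-ca}$, whatever the mean.

The first bound is the usual net bound. For the second, write $G=\Lambda^{-1/2}G'+G''$ in distribution, with $G'$ standard and independent of $G''$. Project away the columns of $G''$, and apply the smallest singular value bound of Davidson and Szarek (2001).

**(F2)** In a Euclidean space of dimension $b$, take a uniformly random subspace of dimension $a$ and a fixed subspace of dimension at most $a'$. The largest cosine between them is at most $C\sqrt{(a+a')/b}$ with probability at least $1-2e^{-c(a+a')}$. This follows from (F1), applied to a Gaussian basis.

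**(F3)** If $f$ is $\ell$-Lipschitz on $SO(q)$ in the Frobenius norm and $q\ge3$, then under Haar measure $P(|f-\mathbb Ef|>x)\le2\exp(-cqx^2/\ell^2)$ (Meckes 2019, Theorem 5.17).

**(F4)** A list of $N$ real polynomials of degree at most $d$ in $v\le N$ variables takes at most $(8edN/v)^v$ sign vectors in $\{-1,0,1\}^N$ (Warren 1968; Alon 1995).

The errors in Proposition 2 and Theorems 1 and 3 never exceed $\pi$. After enlarging $C$, we may therefore assume that the rates in those statements are below a small constant. In particular, in the two theorems an exceptional probability $Ce^{-c\tau}$ can be absorbed into $e^{-t}$.

### A.2. Proofs of Propositions 1 and 2

*Proposition 1.* Let $A=\{i,j\}$. With the coefficient matrix $-\Theta_{AA}^{-1}\Theta_{AA^c}$, the residual is uncorrelated with $X_{A^c}$, hence independent of it, and has covariance $\Theta_{AA}^{-1}\otimes K$. The correlation of $\Theta_{AA}^{-1}$ is $\rho_{ij}$.

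The coefficients vanish outside the set $\mathcal N$ of neighbors of $i$ or $j$, and $|\mathcal N|\le2\Delta$. The spatial precision matrix of $X_{A^c}$ is $\Theta_{A^cA^c}-\Theta_{A^cA}\Theta_{AA}^{-1}\Theta_{AA^c}$, whose second term is supported on $\mathcal N\times\mathcal N$. ∎

*Proposition 2.* Rescale so that $\operatorname{tr}(DK)=1$ and $S$ has unit diagonal. The eigenvalues $\lambda_l$ of $DK$ sum to one and are at most $1/r$. The $D$-Gram matrix of $(\varepsilon_i,\varepsilon_j)$ is $S^{1/2}\Xi S^{1/2}$, where
$$\Xi=\sum_l\lambda_l\xi_l\xi_l^\top$$
and the $\xi_l$ are independent $N(0,I_2)$. Bernstein's inequality gives $\|\Xi-I\|\le C\sqrt{t/r}$ with probability at least $1-e^{-t}/2$.

Put $\rho^\circ=\cos_D(\varepsilon_i,\varepsilon_j)$. The cosine between the columns of $S^{1/2}$ is $\rho_{ij}$, and the cosine between their images under $\Xi^{1/2}$ is $\rho^\circ$. This map turns each vector by an angle at most $C\|\Xi-I\|$. Hence
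$$|\arcsin\rho^\circ-\arcsin\rho_{ij}|\le C\sqrt{t/r}.$$

In (a), $\hat\rho_{ij}=\rho^\circ$. For unbiasedness, take independent standard normal variables $z_l$ and put $\zeta=S^{1/2}\sum_l\lambda_l^{1/2}z_l\xi_l$. Given the $\xi_l$, this vector is centered Gaussian with correlation $\rho^\circ$. Given the $z_l$, it is centered Gaussian with correlation $\rho_{ij}$. Computing $\mathbb E\operatorname{sign}(\zeta_1\zeta_2)$ both ways gives $\mathbb E\arcsin\rho^\circ=\arcsin\rho_{ij}$.

For (b), consider the $D$-projection of $\varepsilon_a$ onto the span of at most $4\Delta$ given rows of $X_0$. Its squared norm is stochastically dominated by $\chi^2_{4\Delta}/r$. There are at most $p^{4\Delta}$ such sets of rows. With probability at least $1-e^{-t}/2$, all these projections, for $a=i,j$, have squared norm at most
$$\gamma^2=C(\Delta\log p+t)/r.$$
The difference $e_a=\varepsilon_a-\hat\varepsilon_a$ lies in such a span. Optimality gives $\|e_a\|_D^2\le2\langle\varepsilon_a,e_a\rangle_D$, so $\|e_a\|_D\le2\gamma$. The Gram matrices of $(\hat\varepsilon_i,\hat\varepsilon_j)$ and $(\varepsilon_i,\varepsilon_j)$ thus differ entrywise by at most $8\gamma^2$. The latter has diagonal entries at least $1/2$, so $|\hat\rho_{ij}-\rho^\circ|\le C\gamma^2$. ∎

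### A.3. Proofs of Proposition 3 and Theorem 1

We choose $\eta$ small and then $C_0$ large. Let $\Sigma_0$ be the spatial covariance of $X_0$. By Proposition 1, $\Theta_0=\Sigma_0^{-1}\in\mathcal S$. Write
$$W=\Sigma_0^{1/2}ZU,$$
where $Z$ is a standard Gaussian $q\times m$ matrix, $U$ is upper triangular, and $U^\top U$ is the leading $m\times m$ block of $K$. The column space $\tilde V=\Sigma_0^{-1/2}V$ of $Z$ is uniformly distributed. Let $\Pi$ be its orthogonal projector.

**Step 1: uniform concentration.** Consider the class
$$\mathcal B=\{(I+\Sigma_0^{1/2}\Psi\Sigma_0^{1/2})^{-1}:\Psi\in\mathcal S\},$$
whose members satisfy $0\prec B\prec I$. There are at most $q^{3\Delta q}$ supports for $\Psi$, each with at most $4\Delta q$ free entries. On a fixed support, every entry of $B$ is a ratio of polynomials of degree at most $q$, with positive denominator.

Apply (F4) to the signs of $B_{ab}-l/q^2$, for all $a,b$ and all integers $|l|\le q^2$. Two matrices with the same signs are within $1/q$ in Frobenius norm. So $\mathcal B$ has a $1/q$-net of size at most $\exp(C\Delta q\log q)$, whatever $\Sigma_0$ is.

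For $B\in\mathcal B$, let $f_1=\operatorname{tr}(B\Pi)$ and $f_2=\|\Pi B(I-\Pi)\|_F^2$. Put $B^\circ=B-(\operatorname{tr}B/q)I$. A uniformly random orthonormal pair $(x,x')$ satisfies $\mathbb E(x^\top Bx')^2=\|B^\circ\|_F^2/\{(q-1)(q+2)\}$. Since $m\le q/2$,
$$\mathbb Ef_1=\frac mq\operatorname{tr}B,\qquad \mathbb Ef_2=\frac{m(q-m)\|B^\circ\|_F^2}{(q-1)(q+2)}\ge\frac m{3q}\|B^\circ\|_F^2.$$

Write $\Pi=OO^\top$, where $O$ consists of the first $m$ columns of a Haar rotation. Then $f_1=\operatorname{tr}(O^\top BO)$ and $f_2=\operatorname{tr}(O^\top B^2O)-\|O^\top BO\|_F^2$ are $6\sqrt m$-Lipschitz. By (F3), each deviates from its mean by more than $\eta m/2$ with probability at most $2e^{-c\eta^2qm}$. Replacing $B$ by its net point changes $f_1-\mathbb Ef_1$ and $f_2-\mathbb Ef_2$ by at most $4\sqrt m/q\le\eta m/2$.

Since $m\ge C_0\Delta\log p$, a union bound shows that, with probability at least $1-Ce^{-cqm}$, every $B\in\mathcal B$ satisfies
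$$\operatorname{tr}(B\Pi)\le\frac mq\operatorname{tr}B+\eta m,\qquad \|\Pi B(I-\Pi)\|_F^2\ge\frac m{3q}\|B^\circ\|_F^2-\eta m.\tag{6}$$
We work on this event, which is determined by $\tilde V$. The first inequality says that $\Theta_0$ satisfies (2). Hence the selected $\hat\Psi$ satisfies (2) as well.

**Step 2: a resolvent inequality.** Let $G$ be the positive multiple of $\Sigma_0^{1/2}\hat\Psi\Sigma_0^{1/2}$ whose $\lceil q/2\rceil$-th largest eigenvalue is one. Put
$$B_s=(I+G/s)^{-1},\qquad \Pi'=Z(Z^\top GZ)^{-1}Z^\top G.$$
Since $\mathcal S$ is a cone, $B_s\in\mathcal B$ for all $s>0$. Taking $\Psi'$ in (2) to be a suitable multiple of $\Theta_0$ gives $\operatorname{tr}[(I-B_s)(\Pi'-(m/q)I)]\le\eta m$. As $\operatorname{tr}\Pi'=m$, this reads
$$\operatorname{tr}(B_s\Pi')\ge\frac mq\operatorname{tr}B_s-\eta m.\tag{7}$$

Partition matrices according to $\tilde V\oplus\tilde V^\perp$, and first take $B=B_1$. Let $R=B_{12}B_{22}^{-1}B_{21}$, so that $R\succeq B_{12}B_{21}$. Block inversion gives
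$$B_{11}=(I+G_{11})^{-1}+R,\qquad G_{12}=-(I+G_{11})B_{12}B_{22}^{-1},\qquad \Pi'=\begin{pmatrix}I&G_{11}^{-1}G_{12}\\0&0\end{pmatrix}.$$
Therefore
$$\operatorname{tr}(B\Pi)=\operatorname{tr}(I+G_{11})^{-1}+\operatorname{tr}R,\qquad \operatorname{tr}(B\Pi')=\operatorname{tr}(I+G_{11})^{-1}-\operatorname{tr}(G_{11}^{-1}R).$$
The last trace is nonnegative. The same computation applies to $G/s$, which has the same $\Pi'$. Together with (6) and (7), it shows that for all $s>0$,
$$-\eta m\;\le\;\operatorname{tr}(I+G_{11}/s)^{-1}-\frac mq\operatorname{tr}B_s\;\le\;\eta m-\|\Pi B_s(I-\Pi)\|_F^2.\tag{8}$$

**Step 3: most eigenvalues are of constant order.** By (8), $\|\Pi B_1(I-\Pi)\|_F^2\le2\eta m$. By (6), $\|B_1^\circ\|_F^2\le9\eta q$.

The eigenvalues of $B_1$ have median $1/2$, and a median is within one standard deviation of the mean. So $\|B_1-I/2\|_F^2\le18\eta q$. An eigenvalue of $G$ outside $[1/3,3]$ contributes more than $1/16$ to this sum, and hence there are at most $288\eta q$ of them.

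It follows that $q^{-1}\operatorname{tr}B_\eta\le291\eta$ and $q^{-1}\operatorname{tr}B_{1/\eta}\ge1-291\eta$. By (8), the eigenvalues $\mu_1,\dots,\mu_m$ of $G_{11}$ satisfy
$$\sum_a\frac1{1+\mu_a/\eta}\le292\eta m,\qquad\sum_a\frac{\eta\mu_a}{1+\eta\mu_a}\le292\eta m.$$
Thus at most $584\eta m\le h/2$ of them lie below $\eta$, and at most $h/2$ lie above $1/\eta$.

**Step 4: avoiding the small eigenvalues.** Let $Z_h$ consist of the first $h$ columns of $Z$. Because $U$ is triangular, the form in (3), written in a $K$-orthonormal basis of $\mathbb R^h$, is a positive multiple of $Z_h^\top GZ_h$.

Condition on $\tilde V$. This fixes $G$, and also the span $\mathcal O\subset\tilde V$ of the eigenvectors of $G_{11}$ with eigenvalues below $\eta$. The conditional law of $Z$ is invariant under rotations of $\tilde V$, so the column space of $Z_h$ is uniform in $\tilde V$. For small $\eta$, (F2) bounds its largest cosine with $\mathcal O$ by $1/2$. With (F1), we obtain, outside an event of probability $Ce^{-cm}$,
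$$Z_h^\top GZ_h\succeq\tfrac34\eta Z_h^\top Z_h\succeq cqI,\qquad\|Z_h\|^2\le Cq.$$

Now restrict to those $v$ for which $Z_hv$ is orthogonal to the eigenvectors of $G_{11}$ with eigenvalues above $1/\eta$. They form a subspace of dimension at least $h/2$, on which the form is at most $Cq\|v\|^2$. By (1), $r(D)\ge ch\ge c\tau_1$. This proves Proposition 3.

The tail bound of Theorem 1 is trivial when $m<C_0\Delta\log p$. Otherwise it follows from Propositions 2(b) and 3. For graph recovery, take $t=3\log p$ and a union bound over pairs. ∎

### A.4. Proof of Theorem 2

The next lemma adapts the idea behind the lower bound of Franks et al. (2021) to injective trace-class covariances.

**Lemma 1.** Let $T>N=np$. Take any prior on $(\Sigma^{(1)},\dots,\Sigma^{(n)},K_N)$, where $K_N$ is a nonsingular $N\times N$ temporal covariance shared by all subjects. It extends to priors, indexed by $\delta>0$, under which the subjects share a temporal covariance on $T$ coordinates allowed by Assumption 1. As $\delta\to0$, the law of the data converges in total variation to the law obtained by applying a fixed Markov kernel to the first $N$ columns. The kernel does not depend on the prior.

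*Proof.* Stack the subjects. Let $\bar\Sigma$ be their block-diagonal spatial covariance, and let $\bar X$ be the first $N$ columns, an almost surely invertible matrix. For $a>N$, define column $a$ as
$$a^{-1}\big(\bar X\phi_a+\delta2^{-a}\bar\Sigma^{1/2}z_a\big),$$
where all $\phi_a,z_a$ are independent $N(0,I_N)$, and the $\phi_a$ are part of the prior.

Given the parameters, the data have covariance $\bar\Sigma\otimes K$ for some $K$. This $K$ is of trace class almost surely, because $\sum_aa^{-2}\|\phi_a\|^2<\infty$. It is injective, because $K_N$ is nonsingular and each new column has its own innovation.

Given $\bar X$ and $\bar\Sigma$, and averaging over the $\phi_a$, the new columns are independent with laws $N\{0,a^{-2}(\bar X\bar X^\top+\delta^24^{-a}\bar\Sigma)\}$. Their joint law is within total variation $C\delta^2\|\bar X^{-1}\bar\Sigma\bar X^{-\top}\|_F$ of its value at $\delta=0$, which depends only on $\bar X$. Dominated convergence completes the proof. ∎

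By Lemma 1, and by discarding columns when $T<p$, it suffices to prove Theorem 2 for $T=p$. Take $(i,j)=(p-1,p)$.

Let $\mathcal U$ be the group of invertible upper triangular matrices. Let $\mathcal L$ be the group of invertible lower triangular matrices whose $(p,p-1)$ entry is zero. Put $N_x=I+xe_pe_{p-1}^\top$, and consider
$$X=AN_xZU,\qquad A\in\mathcal L,\ U\in\mathcal U,$$
with $Z$ standard Gaussian. Since $AN_x$ is lower triangular, its last $2\times2$ diagonal block is a square root of the conditional covariance of the last two nodes. Hence $|\rho_{ij}|=|x|/\sqrt{1+x^2}$. We use $x=0$ for the null and $x=\kappa/\sqrt{1-\kappa^2}$ for the alternative.

Almost every matrix factors as $A_1U_1$, where $U_1\in\mathcal U$ and $A_1$ is unit lower triangular with $(p,p-1)$ entry $b\ne0$. Now $A_1N_{-b}\in\mathcal L$, and $N_b$ is conjugate to $N_1$ by $\operatorname{diag}(1,\dots,1,b)$. So under either hypothesis, almost surely,
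$$N_xZ=A_0N_1U_0\quad\text{for some random }(A_0,U_0)\in\mathcal L\times\mathcal U.$$

The group $\mathcal L\times\mathcal U$ is a solvable Lie group, hence amenable. By Reiter's criterion (see Bondar and Milnes 1981), there is a sequence of priors on $(A,U)$ with the following property. For each fixed $(A_0,U_0)$, the total variation distance between the laws of $(AA_0,U_0U)$ and $(A,U)$ tends to zero.

By dominated convergence, under either hypothesis the distance between the laws of $X=AA_0N_1U_0U$ and $AN_1U$ tends to zero. The null and alternative mixtures are therefore arbitrarily close in total variation, which proves the theorem. ∎

### A.5. Proofs of Proposition 4 and Theorem 3

**Lemma 2.** Put $N=Ju$, and suppose that $d/u$ and $N/d$ are integers.

(i) Group the $\Gamma_l$ consecutively into $N/d$ square matrices. If these are invertible, with condition numbers at most $\chi$, then balancing stops after at most $12d\log\chi$ updates.

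(ii) For each $\Lambda\ge1$ there are constants $L,c,C$ with the following property. Let $d/u\ge L$ and $N/d\ge L$. Let $\Gamma_l=AG_lA_l$, where $A$ and the $A_l$ are fixed invertible matrices. Suppose $G=[G_1,\dots,G_J]$ is centered Gaussian, and its vectorization has covariance between $I/\Lambda$ and $\Lambda I$. With probability at least $1-2e^{-cd}$, all but $d/32$ eigenvalues of $A^\top g^\top gA$ lie in an interval $[\lambda,C\lambda]$ with $\lambda>0$.

*Proof.* (i) Define
$$\Phi(g)=\frac dN\sum_l\log\det(\Gamma_l^\top g^\top g\Gamma_l)-\log\det(g^\top g).$$
Fischer's determinant inequality bounds $\Phi$ below by the average of $2\log|\det|$ over the square matrices. Hence $\Phi(I)-\inf\Phi\le2d\log\chi$.

Let $O_l$ be an orthonormal basis of the column space of $g\Gamma_l$. An update changes $\Phi$ by
$$\frac dN\sum_l\log\det(O_l^\top\bar P^{-1}O_l)+\log\det\bar P\le\log\det\bar P,$$
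where we used $\log\det B\le\operatorname{tr}(B-I)$. Since $\operatorname{tr}\bar P=d$ and $\bar P$ has an eigenvalue below $1/2$, the change is at most $1/2-\log2<-1/6$.

(ii) Put $\epsilon=1/64$ and $\zeta=\epsilon^2/(8\Lambda)$. Let $P$ be a symmetric $d\times d$ contraction, and let $P'$ be a symmetric block-diagonal contraction with $u\times u$ blocks. By Bernstein's inequality, $\operatorname{tr}(PGP'G^\top)$ deviates from its mean by more than $\zeta dN/2$ with probability at most $2e^{-cdN}$.

The deviation is bilinear in $(P,P')$. The product of $1/4$-nets for the two unit balls has at most $9^{d^2+Nu}\le9^{2dN/L}$ points. For large $L$, with the stated probability, the deviation is therefore at most $\zeta dN$ for all $P,P'$. On this event, $\|G\|_F^2\le2\Lambda dN$, and
$$\|PGP'\|_F^2\ge\zeta dN\tag{9}$$
for all projectors $P$ of rank at least $\epsilon d$ and all block-diagonal projectors $P'$ of rank at least $\epsilon N/4$.

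Choose matrices $C_l$ so that each $gAG_lC_l$ has orthonormal columns, and concatenate these blocks into $\mathsf W$. The stopping rule gives $\mathsf W\mathsf W^\top\succeq\{N/(2d)\}I$. Take singular value decompositions of $gA$ and of each $C_l$, and discard the outer orthogonal factors. This preserves both properties, and gives
$$\mathsf W_{ab}^2=(\alpha_a/\mu_b)\tilde G_{ab}^2.$$
Here the $\alpha_a$ are the eigenvalues of $A^\top g^\top gA$ and the $\mu_b$ are positive. The matrix $\tilde G$ is $G$ multiplied by an orthogonal matrix on the left and a block-diagonal orthogonal matrix on the right. Each column of $\mathsf W$ has norm one, and each row has squared norm at least $N/(2d)$.

Let $\lambda_0d$ be the $\lceil\epsilon N/4\rceil$-th smallest $\mu_b$. Suppose at least $\epsilon d$ of the $\alpha_a$ exceed $\lambda_0/\zeta$. Sum over those rows and over the columns with $\mu_b\le\lambda_0d$. Then (9) gives $\|\mathsf W\|_F^2>N$, a contradiction.

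Next, let $s$ be the number of rows with $\alpha_a<\epsilon\lambda_0/(8\Lambda)$. The columns with $\mu_b<\lambda_0d$ contribute at most $\epsilon N/4$ to the squared norm of these rows. The other columns contribute at most $\epsilon\|G\|_F^2/(8\Lambda d)\le\epsilon N/4$. So $sN/(2d)\le\epsilon N/2$, that is, $s\le\epsilon d$. ∎

We take $L$ from Lemma 2 with $\Lambda=2M$.

**One helper.** Give the time domain the inner product defined by the target's $K$. Multiplying a matrix on the left by an invertible matrix does not change its null space. So $H(s,a)$ is a uniform $a$-dimensional subspace of $\mathbb R^{s+a}$, whatever $\Sigma$ is.

For $l\ge2$, the spaces $H_1,\dots,H_{l-1}$ lie in the fixed space $\mathbb R^{Q^{l-1}u+u}$, which $H_l$ almost surely meets only at zero. Thus $H_1,\dots,H_J$ are linearly independent. Lemma 2(i) then applies almost surely, and $D$ is well defined. Also $X_0D=0$, by the definition of $H_0$.

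Apply (F2) to $H_l$ and $\mathbb R^{Q^{l-1}u+u}$ for $l\ge2$, and to $H_0$ and $\mathbb R^{Q^Ju+u}$. With probability at least $1-Ce^{-cu}$, all cosines between distinct spaces among $H_0,\dots,H_J$ are at most $C/\sqrt Q$, with $C$ universal. Choose $Q$ so that this is at most $1/(2J)$. Concatenating $K$-orthonormal bases of these spaces then gives a Gram matrix between $I/2$ and $2I$.

Condition on such an $X_0$. Let $A^2$ be the spatial covariance of $\tilde X$, with $A$ positive definite. Let $G_l$ be $A^{-1}\tilde X$ applied to the orthonormal basis of $H_l$. By Assumption 2, $(G_0,\dots,G_J)$ is centered Gaussian with covariance between $I/(2M)$ and $2MI$. By Lemma 2, all but $d/32$ eigenvalues of $Ag^\top gA$ lie in some interval $[\lambda,C\lambda]$. In the orthonormal basis of $H_0$, the form in (4) is
$$G_0^\top Ag^\top gAG_0.$$

Now condition also on $G_1,\dots,G_J$. This fixes $g$, and leaves $G_0$ Gaussian with covariance at least $I/(2M)$. The eigenvectors of $Ag^\top gA$ with eigenvalues at least $\lambda$ span at least $31d/32$ dimensions, while $G_0$ has $d/8$ columns. Applying (F1) to the projection of $G_0$ onto that span bounds the form below by $c\lambda dI$.

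Also $\|G_0\|^2\le Cd$, by (F1) without this last conditioning. So the form is at most $C\lambda d\|v\|^2$ on a subspace of dimension at least $d/8-d/32$. The exceptional probabilities total at most $Ce^{-cp}$. By (1), $r(D)\ge cd\ge cp$. Finally, $w<L$ implies $\tau_n\le Cp$.

**Many helpers.** Here $d=wp\ge c\tau_n$, the blocks have $p$ columns, and $N=Ld$. Lemma 2(i) applies almost surely, and $X_0D=0$ by the definition of $H$. Use coordinates on $\mathbb R^d$ in which the first helper's temporal covariance is the identity. By Lemma 2(ii), on taking reciprocals, all but $d/32$ eigenvalues of $\hat K=(g^\top g)^{-1}$ lie in some interval $[\lambda,C\lambda]$. Let $P$ project onto the eigenvectors with eigenvalues below $\lambda$.

Remove the spatial factors from the $w/2$ further helpers and stack them into a $(d/2)\times d$ matrix $R$. It is independent of $P$, and its rows are independent with covariances between $I/M$ and $MI$. By (F1), outside an event of probability $Ce^{-cd}$, every $v\in\ker R$ satisfies
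$$c\sqrt d\,\|Pv\|\le\|RPv\|=\|R(I-P)v\|\le C\sqrt d\,\|(I-P)v\|.$$
Hence $\hat K(v)\ge c\lambda\|v\|^2$ on $\ker R$. The events used so far involve only the helpers.

The space $H\subset\ker R$ has dimension at least $d/2-p\ge d/4$. It contains a subspace of dimension at least $d/4-d/32$ on which $\hat K(v)\le C\lambda\|v\|^2$. The target's temporal covariance lies between $I/M$ and $MI$, so (1) gives $r(D)\ge cd$. This proves Proposition 4.

Theorem 3 is trivial in the degenerate case $u=0$, where $\tau_n\le C$. Otherwise it follows from Propositions 2(a) and 4. The sine function is 1-Lipschitz, and graph recovery follows by taking $t=3\log p$. ∎

### A.6. Proof of Theorem 4

We may assume that $n$ and $p$ exceed a large constant, since otherwise the claim is trivial. Use the even-numbered subjects as targets. If $w<L$, let subject $k-1$ help subject $k$. If $w\ge L$, use one fixed set of odd-numbered helpers. Put
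$$\ell=\Big\lceil\frac n{4b}\Big(\frac{\log p}{n\tau_n}\Big)^{1/(2\beta+1)}\Big\rceil.$$

Take $b\ell$ consecutive targets, one of which has covariate within $2/n$ of $y$. Split them into $\ell$ arithmetic progressions of length $b$, by taking every $\ell$-th target. On each progression, interpolate $\arcsin\hat\rho^{(k)}_{ij}$ by a polynomial of degree $b-1$ and evaluate it at $y$. Let $\hat\rho^y_{ij}$ be the sine of the average of these $\ell$ values.

The average is a linear combination of $b\ell$ terms with weights at most $C/\ell$ in absolute value, and it reproduces polynomials of degree $b-1$. By the exact unbiasedness in Proposition 2(a), its bias is at most $C(\ell/n)^\beta$.

If $w<L$, the terms are independent, and by Theorem 3 they are sub-Gaussian with variance proxy $C/\tau_n$. If $w\ge L$, the same holds conditionally on the helpers, outside the single exceptional event of Proposition 4. A union bound over pairs bounds all stochastic errors by $C\sqrt{\log p/(\ell\tau_n)}$ with probability at least $1-C/p$. The bias and the stochastic error are both at most $C\delta_n$. ∎

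### A.7. Proof of Theorem 5

Write $\tau=\tau_n$. Each argument below uses finitely many hypotheses. By Lemma 1 with $K_N=I$, or by taking $K=I$ when $T\le np$, we may assume that each subject supplies $\tau$ independent $N(0,\Sigma^{(k)})$ vectors. In (a) and (b), take $\Sigma^{(k)}=I$ for $k\ge2$.

For $0\le x\le1/2$, the precision matrix $I-x(e_ie_j^\top+e_je_i^\top)$ has $\rho_{ij}=x$ and no other edge. Its Kullback–Leibler divergence from $N(0,I)$ is at most $Cx^2$. Fano's inequality over the $\binom p2$ pairs gives (b), and a two-point comparison gives the term $\tau^{-1/2}$ in (a) (Tsybakov 2009, Chapter 2).

For the other term in (a), we use a mixture of the kind in Ren et al. (2015). Let $s=\Delta-1$ and $v=e_1+e_2$, and let $A$ be a uniformly random $s$-subset of $\{3,\dots,p\}$. Put
$$\Sigma_A=I+a(v1_A^\top+1_Av^\top),\qquad a^2=\min\Big\{\frac{\log(1+q/s^2)}{4\tau},\frac1{4s}\Big\}.$$
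The eigenvalues lie in $[1/4,2)$, the degree is at most $\Delta$, and $|\rho_{12}|=a^2s/(1-a^2s)$.

Let $A'$ be an independent copy of $A$. The likelihood ratio of the mixture to the identity model has second moment
$$\mathbb E(1-2a^2|A\cap A'|)^{-\tau}\le\mathbb Ee^{4\tau a^2|A\cap A'|}\le\exp\Big\{\frac{s^2}q(e^{4\tau a^2}-1)\Big\}\le e.$$
The middle inequality compares hypergeometric and binomial moment generating functions. Every test between these two hypotheses therefore has total error at least $1/(2e)$. Their values of $\rho_{12}$ differ by at least $a^2s$, which proves (a).

For (c), let $\varphi:[0,\infty)\to[0,1]$ be smooth, with $\varphi(0)=1$ and $\varphi=0$ on $[1,\infty)$. Put
$$h=\max\Big\{\Big(\frac{\log p}{n\tau}\Big)^{1/(2\beta+1)},\frac1n\Big\}.$$
Use the one-edge models with $x=\sin\{ch^\beta\varphi(y/h)\}$, which satisfy Assumption 3 for small $c$. The edge at $y=0$ has strength of order $h^\beta\asymp\delta_n$. If $h=1/n$, the edge is absent at every design point. Otherwise the total divergence from the identity model is at most $Cc^2\tau nh^{2\beta+1}=Cc^2\log p$. Fano's inequality completes the proof. ∎
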